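# Branching of the Gauss-type Proximal Point Method and Its Infinitely Many Growth Thresholds for Metrically Regular Mappings of Finite Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The general Gauss-type proximal point algorithm studied by Alom, Rashid and Dey [1] solves $y\in T(x)$ by choosing, at each iteration, a nearly shortest solution of a proximal subproblem. We study how many such choices there can be. Let $T$ be metrically regular with constant $\kappa$, with at most $N$ local solutions for each nearby parameter $y$, and let the proximal terms be $\lambda$-Lipschitz, where $\alpha=\kappa\lambda<1$. Outside a sequence of critical values of $\alpha$, the worst-case number of choices is $(N!)^m e^{O(N)}$ for an integer $m$. In an infinite-dimensional Hilbert space, $m$ is the number of integers $j\ge1$ with $\alpha^{j+1}+\alpha^2>1$. Over all Banach spaces, it is the number of integers $j\ge1$ with $2\alpha^{j+1}+\alpha>1$. The critical values are those at which equality occurs. The upper bounds are uniform in the parameter. The lower bounds hold for the classical proximal term and every tolerance $\eta>1$. The same formulas give the maximal number of fixed points of a set-valued contraction with at most $N$ values.

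**Keywords:** *Metrically regular mappings; Gauss-type proximal point algorithm; finite multiplicity; set-valued contractions; lower bounds.*

**2020 Mathematics Subject Classification:** *47H04, 47H10, 49J53, 65K10.*

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces and let $T:X\rightrightarrows Y$. We consider the generalized equation

$$y\in T(x) \tag{1.1}$$

with a parameter $y$. The proximal point method goes back to Martinet [2] and Rockafellar [3]. Aragón Artacho, Dontchev and Geoffroy [4] studied it for metrically regular mappings, with Lipschitz proximal terms $g_k:X\to Y$ vanishing at the origin. Its dependence on the parameter is treated in [5][6]. The steps available at a point $x$ form the set

$$\mathcal D^k(x,y):=\{d\in X: y\in g_k(d)+T(x+d)\}.$$

The Gauss-type rule of Rashid, Wang and Li [7], extended to general $g_k$ in [1][8], fixes a tolerance $\eta\ge1$ and keeps only the *admissible* steps

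$$\mathcal A^k(x,y):=\{d\in\mathcal D^k(x,y):\|d\|\le\eta\operatorname{dist}(0,\mathcal D^k(x,y))\}.$$

**Algorithm 1 (GG-PPA, [1])**

Step 0. Fix $\eta\ge1$ and $x_0\in X$, and set $k=0$.
Step 1. Stop if $y\in T(x_k)$.
Step 2. Pick $d_k\in\mathcal A^k(x_k,y)$.
Step 3. Set $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 1.

Let $\kappa$ be the regularity constant of $T$ and $\lambda$ a common Lipschitz constant of the $g_k$. The analysis in [1], whose hypotheses include $\kappa\lambda<1/6$, obtains an admissible step from a fixed point theorem. It does not bound the number of such steps. We ask how far this existence statement can be improved towards uniqueness when (1.1) has at most $N$ local solutions for every nearby parameter. Two cases are classical for $\kappa\lambda<1$.

(i) If $N=1$, then $T$ is strongly regular and the local step is unique [9]. For a recent criterion for strong regularity, see [10].

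(ii) If $T^{-1}$ is locally a union of $N$ functions that are $\kappa$-Lipschitz, the contraction principle gives at most $N$ local steps.

In general, the branches of $T^{-1}$ can merge and split as $y$ varies. One must then count the fixed points of a set-valued contraction with at most $N$ values. A fixed point exists by Nadler's theorem [11], and qualitative properties of the fixed point set are studied in [12][13][14]. We know of no published determination of its maximal size.

Put $\alpha_0=\beta_0=0$, and for $m\ge1$ define $\alpha_m,\beta_m\in(0,1)$ by

$$\alpha_m^{m+1}+\alpha_m^2=1,\qquad 2\beta_m^{m+1}+\beta_m=1. \tag{1.2}$$

Both sequences increase to $1$. Our main result is that, for $\eta>1$, the worst-case number of admissible steps near the reference point is

$$(N!)^m e^{O(N)}\quad\text{for}\quad\begin{cases}\alpha_m<\kappa\lambda<\alpha_{m+1}&\text{in infinite-dimensional Hilbert space},\\ \beta_m<\kappa\lambda<\beta_{m+1}&\text{over all Banach spaces}.\end{cases}$$

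Thus the exponent is an integer between the thresholds, and it jumps infinitely often. We do not determine it at the thresholds themselves.

Section 2 collects definitions and standard tools. Section 3 proves the upper bounds and constructs the matching examples. Section 4 gives a numerical illustration, and Section 5 discusses the scope of the results.

## 2 Notations and Preliminary Results

We write $\mathbb B_r(x)$ for a closed ball, $\#A$ for the cardinality of $A$, and $t_+=\max\{t,0\}$.

**Definition 2.1.** *Let $\bar y\in T(\bar x)$. The mapping $T$ is metrically regular at $(\bar x,\bar y)$ with constant $\kappa>0$ if*

$$\operatorname{dist}(x,T^{-1}(y))\le\kappa\operatorname{dist}(y,T(x))$$

*for all $(x,y)$ near $(\bar x,\bar y)$. It has multiplicity at most $N$ there if, for some $r>0$, we have $\#(T^{-1}(y)\cap\mathbb B_r(\bar x))\le N$ for all $y$ near $\bar y$.*

From now on, $0<\alpha<1$.

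**Definition 2.2.** *An $(N,\alpha)$-contraction is a mapping $\Phi:\Omega\rightrightarrows\Omega$ on a nonempty closed convex set $\Omega\subseteq X$ such that $1\le\#\Phi(x)\le N$ and*

$$\operatorname{dist}(s,\Phi(x'))\le\alpha\|x-x'\|\quad\text{for all }x,x'\in\Omega,\ s\in\Phi(x).$$

*The supremum of the numbers of fixed points of these mappings is denoted by $M_X(N,\alpha)$.*

**Definition 2.3.** *An $(N,\alpha)$-system in $X$ is a finite family of functions $\phi_i:X\to X$ with the following properties:*

- *each $\phi_i$ has Lipschitz constant less than $\alpha$ and a bounded finite-dimensional range;*
- *the fixed points $f_i$ of the $\phi_i$ are distinct;*
- *for each $x\in X$, the points $\phi_i(x)$ take at most $N$ different values.*

*The system is collapsing if they take at most two different values whenever $x$ is one of the $f_j$. The supremum of the sizes of all $(N,\alpha)$-systems is denoted by $L_X(N,\alpha)$.*

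Clearly $L_X(N,\alpha)\le M_X(N,\alpha)$.

A system can be *cut off*, so that its functions vanish outside a ball and keep their fixed points. To do so, multiply all of them by one function $\chi:X\to[0,1]$ that has bounded support, equals $1$ at the fixed points and has a sufficiently small Lipschitz constant.

Lipschitz bounds for functions defined piecewise will be obtained by splitting a segment where it leaves the pieces containing its endpoints.

**Lemma 2.1** (Nadler [11]). *Every $(N,\alpha)$-contraction has a fixed point.*

**Lemma 2.2** (Kirszbraun [15]). *A Lipschitz function from a subset of a Euclidean space into a closed convex subset $V$ of a Euclidean space extends to the whole space, with the same constant and with values in $V$.*

The restriction to $V$ is obtained by composing the usual extension with the metric projection.

We also use a fact familiar from Jung's theorem. In a Hilbert space, the center of the smallest ball containing a finite set is a convex combination of points of the set that lie on the boundary of that ball.

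## 3 Uniform Multiplicity Analysis

We begin with the upper bounds. Let $\Phi$ be an $(N,\alpha)$-contraction on $\Omega$. For every fixed point $h$ and every $x\in\Omega$, there is $s\in\Phi(x)$ with

$$\|s-h\|\le\alpha\|x-h\|. \tag{3.1}$$

We call $s$ a *representative of $h$ at $x$*. For a finite set $A$ of fixed points, define its radius by $r(A)=\inf_{c\in\Omega}\max_{h\in A}\|h-c\|$. Put

$$\nu(f,r):=\#\{s\in\Phi(f):(1-\alpha)r/2\le\|s-f\|\le4r\}.$$

If $\#A\ge2$ and $r=r(A)$, then $0<\operatorname{diam}A\le2r$, and $A$ can be divided in two ways.

**(P1)** The set $A$ splits into at most $N$ parts of radius at most $\alpha r$. Indeed, grouping by representatives at a nearly optimal center gives radii at most $\alpha(r+\varepsilon)$, and $A$ has only finitely many partitions.

**(P2)** Fix $f\in A$. Let $A\cap\mathbb B_{r/2}(f)$ be one part, and group the other points by representatives at $f$. By (3.1), these representatives are counted by $\nu(f,r)$. Some point of $A$ has distance at least $r$ from $f$, so $\nu(f,r)\ge1$. Hence there are at most $2\nu(f,r)$ parts.

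**Lemma 3.1.** *Let $A_0\supsetneq\dots\supsetneq A_J=\{f\}$ be finite sets of fixed points whose radii satisfy $r_{j+1}\le qr_j$, where $0<q<1$. Let $K\ge1$. Suppose that each index $j<J$ is labelled ordinary or costly, with*

$$\#A_j\le K\nu(f,r_j)\,\#A_{j+1}\quad\text{or}\quad \#A_j\le KN\,\#A_{j+1},$$

*respectively. If at most $mN$ indices are costly, then $\#A_0\le C^N(N!)^m$, where $C$ depends only on $\alpha,q,K,m$.*

*Proof.* Each point of $\Phi(f)$ is counted by $\nu(f,r_j)$ for at most

$$\Gamma:=1+\frac{\log(8/(1-\alpha))}{\log(1/q)}$$

indices $j$. Hence $J\le\sum_{j<J}\nu(f,r_j)\le\Gamma N$. Multiplying the inequalities and using $\nu\le2^\nu$ gives $\#A_0\le(2K)^{\Gamma N}N^{mN}$. Finally, $N^N\le e^NN!$. □

**Lemma 3.2.** *Let $m\ge0$. Suppose that $\alpha<\beta_{m+1}$, or that $X$ is a Hilbert space and $\alpha<\alpha_{m+1}$. Then $M_X(N,\alpha)\le C^N(N!)^m$, where $C$ depends only on $\alpha$ and $m$.*

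*Proof.* Starting from any nonempty finite set $A_0$ of fixed points, we construct a chain as in Lemma 3.1. The radii will decrease strictly, so the construction ends at a singleton $\{f\}$.

*The Banach case.* If $m\ge1$, the inequality $2\alpha^{m+2}+\alpha<1$ allows us to choose $q\in[1/2,1)$ and $\delta>0$ with

$$(1-\alpha)q/\alpha-\delta>2\alpha^{m+1}. \tag{3.2}$$

If $m=0$, take $q=\max\{1/2,2\alpha\}<1$.

Given $A_j$ with at least two points, choose $h_j\in A_j$ minimizing $\nu(\cdot,r_j)$. Suppose first that at least half of $A_j$ lies in $\mathbb B_{qr_j/\alpha}(h_j)$. Divide these points by (P2) at $h_j$, and let $A_{j+1}$ be a largest part. By (3.1), $r_{j+1}\le qr_j$. The index is ordinary, since $\nu(h_j,r_j)\le\nu(f,r_j)$. When $m=0$, this case always occurs.

Otherwise, divide the points outside that ball by (P1). Subdivide each part into at most $1+2/\delta$ parts on which $\|\cdot-h_j\|$ varies by at most $\delta r_j$. Let $A_{j+1}$ be a largest part. The index is costly, and $r_{j+1}\le\alpha r_j$.

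To each costly $j$, assign a representative $s_j$ of $h_j$ at the final point $f$. Suppose that $s_i=s_j$ with $i<j$, and put $D=\|h_i-f\|>qr_i/\alpha$. Both $f$ and $h_j$ belong to $A_{i+1}$, so

$$D-\delta r_i\le\|h_i-h_j\|\le\|h_i-s_i\|+\|s_j-h_j\|\le\alpha D+2\alpha r_j.$$

By (3.2),

$$r_j>\alpha^m r_i. \tag{3.3}$$

Each costly index multiplies the radius by at most $\alpha$. So (3.3) prevents a point of $\Phi(f)$ from being assigned to $m+1$ indices. There are therefore at most $mN$ costly indices, and Lemma 3.1 applies.

*The Hilbert case.* The hypothesis is equivalent to $(2\alpha^2-1)(1+\alpha^m)<1-\alpha^m$. If $m\ge1$, we can therefore choose $b\ge0$, and then $q<1$ close to $1$, such that

$$\delta:=(1-\alpha^2)q^2+b^2-\alpha^2>0,\qquad \alpha^{2m}+b^2(1+\alpha^m)^2<q^2. \tag{3.4}$$

If $m=0$, take $b=0$ and arrange only the first inequality.

Let $c_j\in\Omega$ be the center of the smallest ball containing $A_j$. Divide $A_j$ into three sets:

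$$A'=A_j\cap\mathbb B_{qr_j}(c_j),\qquad A''=\{h\in A_j\setminus A':\operatorname{dist}(c_j,\Phi(h))<br_j\},$$

and the remainder $A'''$. Select one that contains at least a third of $A_j$.

If $A'$ is selected, put $A_{j+1}=A'$. The index is ordinary.

If $A''$ is selected, divide it by (P1) and take a largest part. The index is costly. This cannot happen when $m=0$.

If $A'''$ is selected, choose $h^*\in A'''$ minimizing $\nu(\cdot,r_j)$, and divide $A'''$ by (P2) at $h^*$. Translate so that $c_j=0$. For a part with representative $s$, put $p=s-\alpha^2h^*$, so that $\|p\|\le5r_j$. Squaring (3.1) shows that every $h$ in this part satisfies

$$2\langle h,p\rangle\ge(1-\alpha^2)\|h\|^2+\|s\|^2-\alpha^2\|h^*\|^2\ge\delta r_j^2.$$

Hence $\|h-\delta p/50\|^2\le(1-\delta^2/100)r_j^2$. Taking a largest part gives an ordinary index and reduces the radius by a fixed factor.

For each costly $j$, the final point $f$ belongs to the corresponding $A''$. Assign to $j$ a point $s_j\in\Phi(f)$ with $\|s_j-c_j\|<br_j$. Suppose that $s_i=s_j$ with $i<j$. Write $c_j=\sum_lt_lh_l$ as a convex combination of points $h_l\in A_j$ with $\|h_l-c_j\|=r_j$. These points lie outside $\mathbb B_{qr_i}(c_i)$, so

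$$q^2r_i^2\le\sum_lt_l\|h_l-c_i\|^2=r_j^2+\|c_i-c_j\|^2\le r_j^2+b^2(r_i+r_j)^2.$$

By (3.4), this implies (3.3), and we conclude as before. □

We can now state the uniform upper bound for the algorithm.

**Theorem 3.1.** *Let $T$ be metrically regular at $(\bar x,\bar y)$ with constant $\kappa$ and have multiplicity at most $N$ there. Let the $g_k$ be $\lambda$-Lipschitz on a common neighborhood $O$ of the origin, with $g_k(0)=0$ and $\lambda>0$. Let $\eta\ge1$, $m\ge0$ and $\alpha=\kappa\lambda$. Suppose that*

(a) $\alpha<\beta_{m+1}$, *or*

(b) *$X$ is a Hilbert space and $\alpha<\alpha_{m+1}$.*

*Then there is $\delta>0$ such that*

$$1\le\#\mathcal A^k(x,y)\le C^N(N!)^m\quad\text{for all }k,\ x\in\mathbb B_\delta(\bar x),\ y\in\mathbb B_\delta(\bar y),$$

*where $C$ depends only on $\alpha$ and $m$.*

*Proof.* Assume that $\bar x=0$ and $\bar y=0$. Choose $a,b>0$ so that both hypotheses on $T$ hold on $\mathbb B_a(0)\times\mathbb B_b(0)$, with $T^{-1}(0)\cap\mathbb B_{2a}(0)=\{0\}$ and $3\kappa b<a$. For $\|v\|\le b$, put $S(v)=T^{-1}(v)\cap\mathbb B_a(0)$.

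If $z\in S(v)$, then $\|z\|=\operatorname{dist}(z,T^{-1}(0))\le\kappa\|v\|$. Points outside $\mathbb B_a(0)$ have distance at least $a-\kappa b>2\kappa b$ from $z$. Metric regularity thus gives

$$\operatorname{dist}(z,S(v'))\le\kappa\|v-v'\|\quad\text{for }\|v'\|\le b.$$

Taking $v=0$ shows that every $S(v')$ is nonempty.

Choose $\rho\in(0,a]$ with $\mathbb B_{2\rho}(0)\subseteq O$ and $4\lambda\rho\le b$. Then choose $\delta\in(0,b/2]$ so small that $\rho_0:=(\kappa+\alpha)\delta/(1-\alpha)$ satisfies $\delta+\eta(\delta+\rho_0)\le\rho$. For $\|x\|,\|y\|\le\delta$, define

$$\Phi(z)=S(y-g_k(z-x)),\qquad z\in\mathbb B_\rho(0).$$

Every point of $\Phi(z)$ has norm at most $(1-\alpha)\rho_0+\alpha\|z\|$. Hence $\Phi$ is an $(N,\alpha)$-contraction on $\mathbb B_\rho(0)$, and its fixed points lie in $\mathbb B_{\rho_0}(0)$. They are exactly the points of $x+\mathcal D^k(x,y)$ in $\mathbb B_\rho(0)$.

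By Lemma 2.1, there is a step of norm at most $\delta+\rho_0$. Every step $d$ with $\|d\|\le\eta(\delta+\rho_0)$ gives a fixed point $x+d$. By Lemma 3.2, there are at most $C^N(N!)^m$ such steps. They include a shortest step and all admissible steps. □

We turn to the lower bounds. A collapsing system uses only two values at each of its fixed points, so a smaller system can be inserted there.

**Lemma 3.3.** *Suppose that, for some integer $Q\ge1$ and every $n\ge2$, the space $X$ has a collapsing $(Qn,\alpha)$-system of size $n^m$. Then $L_X(N,\alpha)\ge(2Q)^{-mN}(N!)^m$ for all $N\ge1$.*

*Proof.* Let $N\ge2$, and let $(\phi_i)$ be a collapsing $(N,\alpha)$-system with fixed points $f_i$. Choose disjoint balls $\mathbb B_R(f_i)$ and $\rho\in(0,R)$.

The map $u\mapsto(1-\rho/\|u\|)_+u$, with value $0$ at $0$, is nonexpansive in every normed space. Indeed, where $\|u\|>\rho$, its derivative along a segment has norm at most $(1-\rho/\|u\|)\|u'\|+(\rho/\|u\|)\|u'\|$ almost everywhere. Put

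$$\pi(f_i+u)=f_i+\frac{R}{R-\rho}\Big(1-\frac{\rho}{\|u\|}\Big)_+u\quad\text{for }\|u\|\le R,$$

and let $\pi$ be the identity elsewhere. For small $\rho$, all the functions $\phi_i\circ\pi$ have Lipschitz constants less than $\alpha$. They are constant on each $\mathbb B_\rho(f_j)$.

Let $(\psi_l)$ be a cut-off $(N-1,\alpha)$-system with fixed points $z_l$. Define

$$\phi_{il}(x)=\phi_i(\pi(x))+\varepsilon\psi_l((x-f_i)/\varepsilon),$$

with $\varepsilon>0$ so small that the second term is supported inside $\mathbb B_\rho(f_i)$. These functions have Lipschitz constants less than $\alpha$ and distinct fixed points $f_i+\varepsilon z_l$.

At a point of $\mathbb B_\rho(f_j)$, the functions with $i=j$ take at most $N-1$ values. The others share one value, because $\phi_i(f_j)\ne f_j$ for $i\ne j$ and the first system is collapsing. At every other point there are also at most $N$ values. So $(\phi_{il})$ is an $(N,\alpha)$-system.

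Together with monotonicity in $N$, this gives

$$L_X(N,\alpha)\ge\max\{1,\lfloor N/Q\rfloor\}^mL_X(N-1,\alpha)\ge\Big(\frac N{2Q}\Big)^mL_X(N-1,\alpha).$$

The result follows from $L_X(1,\alpha)=1$. □

**Lemma 3.4.** *If $X$ is an infinite-dimensional Hilbert space, $m\ge1$ and $\alpha>\alpha_m$, then the hypothesis of Lemma 3.3 holds with $Q$ depending only on $\alpha$ and $m$.*

*Proof.* Put $\theta=\alpha_m^2$, so that $\theta^{m+1}=(1-\theta)^2$. Consider words $u$ over $\{1,\dots,n\}$ of length $|u|\le m$, and call those of length $m$ leaves. Write $u\preceq v$ if $u$ is a prefix of $v$, and $u^-$ for $u$ with its last letter removed.

Let $H\subset X$ have an orthonormal basis $(e_u)$ indexed by the nonempty words. Define

$$c_\emptyset=0,\qquad c_u=c_{u^-}+\gamma_{|u|}e_u,$$

where $\gamma_j=(\theta^{j-1}-\theta^j)^{1/2}$ for $j<m$ and $\gamma_m=\theta^{(m-1)/2}$. Then $\|c_u\|^2=1-\theta^{|u|}$ for $|u|<m$, and $\|c_w\|=1$ for a leaf $w$. For a leaf, put $s_w=\theta c_{w^-}$. The choice of $\theta$ gives

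$$\|s_w\|^2=\theta^2-\theta^{m+1}=2\theta-1.$$

Call two pairs $(x,z),(x',z')\in H^2$ *compatible* if $\|z-z'\|^2\le\theta\|x-x'\|^2$. We use the pairs

$$\Pi_u=(c_{u^-},c_u)\quad(1\le|u|<m),\qquad \Pi_w=(c_w,c_w),\quad\Sigma_w=(c_w,s_w)\quad(|w|=m).$$

With $\Delta=\|z\|^2-\theta\|x\|^2$, compatibility of $(x,z)$ with these pairs means, respectively,

$$\Delta+(1-\theta)\le2\langle z,c_u\rangle-2\theta\langle x,c_{u^-}\rangle, \tag{3.5}$$

$$\Delta+(1-\theta)\le2\langle z,c_w\rangle-2\theta\langle x,c_w\rangle, \tag{3.6}$$

$$\Delta-(1-\theta)\le2\theta\langle z,c_{w^-}\rangle-2\theta\langle x,c_w\rangle. \tag{3.7}$$

The pairs $\Sigma_w$ are mutually compatible, since $s_w$ is $\theta$ times a fixed orthogonal projection of $c_w$. Also, $\Pi_u$ is compatible with $\Sigma_w$ whenever $u\ne w$. In that case the left side of (3.7) is zero and its right side is nonnegative.

For $1\le|u|<m$, let $E_u\subset H$ consist of the vectors whose coordinates vanish at all $v\succeq u$. Let $V_u$ consist of the vectors in the unit ball of $H$ whose coordinates vanish at all $v\succ u$. For a leaf $w$, let $E_w=H$ and let $V_w$ be the unit ball. We claim the following.

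$(*)$ If $1\le|u|<m$ and $(x,z)\in E_u\times V_u$ is compatible with $\Pi_u$, then it is compatible with every $\Pi_v$ and $\Sigma_v$ for which $v\succ u$.

For such $v$, we have

$$\langle x,c_v\rangle=\langle x,c_{v^-}\rangle=\langle x,c_{u^-}\rangle,\qquad\langle z,c_v\rangle=\langle z,c_{v^-}\rangle=\langle z,c_u\rangle\le1.$$

So (3.5) or (3.6) for $v$ is the same inequality as (3.5) for $u$. Subtracting $2(1-\theta)$ and using $\langle z,c_u\rangle\le1$ gives (3.7). This proves $(*)$.

By induction on $|u|$, we now construct $\alpha_m$-Lipschitz functions $\phi_u:E_u\to V_u$. The graph of $\phi_u$ is to contain $\Pi_u$, all $\Sigma_w$ with $w\not\succeq u$, and the graph of $\phi_{u^-}$ when $|u|>1$.

All these pairs lie in $E_u\times V_u$. By $(*)$, the graph of $\phi_{u^-}$ is compatible with $\Pi_u$ and with the $\Sigma_w$ for $w\succ u^-$. It already contains the other $\Sigma_w$. The prescribed pairs are thus mutually compatible, and Lemma 2.2 supplies $\phi_u$. For leaves, we obtain

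$$\phi_w(c_w)=c_w,\qquad\phi_w(c_v)=s_v\quad(v\ne w). \tag{3.8}$$

It remains to limit the number of values. Let $\operatorname{pr}$ be the metric projection of $X$ onto the unit ball of $H$. Fix $\delta\in(0,1)$ with $\alpha_m/(1-\delta)<\alpha$, and put

$$\pi(x)=\frac1{1-\delta}\sum_u\big(\langle\operatorname{pr}x,e_u\rangle-\delta\gamma_{|u|}\big)_+e_u.$$

This map is $(1-\delta)^{-1}$-Lipschitz and fixes every $c_w$. Each $\pi(x)$ has at most $Q_0=\lceil(\delta\min_j\gamma_j)^{-2}\rceil$ nonzero coordinates.

Given $x$, call a word $u$ with $|u|<m$ *active* if it is empty or $\pi(x)\notin E_u$. There are at most $mQ_0$ active words. If $u$ is the shortest prefix of a leaf $w$ that is not active, then $\phi_w(\pi(x))=\phi_u(\pi(x))$ and $u^-$ is active. Hence the functions $\phi_w\circ\pi$ take at most $mQ_0n$ values at $x$. By (3.8), they form a collapsing system of size $n^m$. □

To reach the smaller thresholds $\beta_m$, we need a different norm. For integers $n,P\ge2$, let $Z_{n,P}$ be $\mathbb R^n\times\mathbb R^n$ with

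$$\|(\xi,\zeta)\|=\|\xi\|_P+\|\zeta\|_1.$$

Give the product $Z_{n,P}^m$ the maximum norm. Let $U$ be the $\ell_2$-sum of these products over all $m,n,P$. It is a separable reflexive Banach space.

**Lemma 3.5.** *Let $0<a<1$, $p\ge0$ and $q>0$ satisfy $a(p+2q)\ge p+q$. Put $z_i=(pe_i,qe_i)\in Z_{n,P}$. There is a function $G:Z_{n,P}\to[0,p]^n\subset\ell_P^n$, with Lipschitz constant at most $a(12P+33)^{1/P}$, such that*

$$G(z_i)=pe_i,\qquad G_l=0\ \text{ on }\mathbb B_{q/a}(z_i)\quad(l\ne i). \tag{3.9}$$

*Proof.* Taking absolute values of all coordinates is nonexpansive and fixes each $z_i$. So it suffices to define $G$ for $\xi,\zeta\ge0$. Put

$$\tau=q/a-q+\|\zeta\|_1,\qquad\rho=\min_i\|\xi-\xi_ie_i\|_P,\qquad R=\max\{\rho,\tau\},\qquad\tilde\xi_l=\min\{\xi_l,\rho\},$$

and define

$$S=(1-\tau/R)\tilde\xi,\qquad B_l=\max\{\xi_l+2\zeta_l-\tau,\ S_l\},\qquad G_l=\min\{p,aB_l\}.$$

At $z_i$, we have $B_i\ge p+2q-q/a\ge p/a$. On $\mathbb B_{q/a}(z_i)$, for $l\ne i$,

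$$\|\xi-\xi_ie_i\|_P+2\zeta_l\le q/a-q+\zeta_i+\zeta_l\le\tau.$$

Thus $S=0$ and $B_l=0$ there, which proves (3.9).

The functions $\rho$ and $\tilde\xi_l$ are $1$-Lipschitz in $\xi$. The vector $\tilde\xi$ differs from $\xi$ in at most one coordinate, a largest one. So $\xi\mapsto\tilde\xi$ is $3^{1/P}$-Lipschitz, and $\|\tilde\xi\|_P\le2^{1/P}\rho$. The function $S$ is locally Lipschitz and vanishes where $\rho\le\tau$. Where $\rho>\tau$, its derivative along a segment satisfies, almost everywhere,

$$\|S'\|_P\le\Big(1-\frac\tau\rho\Big)\|\tilde\xi'\|_P+\frac{\|\tilde\xi\|_P}{\rho}\Big(|\tau'|+\frac\tau\rho|\rho'|\Big)\le3^{1/P}(\|\xi'\|_P+\|\zeta'\|_1).$$

Hence $S$ is $3^{1/P}$-Lipschitz. So is each $B_l$, because $\xi_l+2\zeta_l-\tau$ is $1$-Lipschitz.

Fix an index $i$ at which $\xi$ is largest. If $l\ne i$ and $B_l\ne S_l$, then $2\zeta_l/\tau+\xi_l/R>1$. Therefore $\zeta_l>\tau/(2P)$ or $\xi_l>(1-1/P)R$. The first inequality holds for at most $2P$ indices, and the second for at most $(1-1/P)^{-P}\le4$ indices $l\ne i$.

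Thus $B$ and $S$ differ in at most $2P+5$ coordinates at each point. Comparing two points, we conclude that

$$\operatorname{Lip}(B)^P\le3+2(2P+5)\cdot3=12P+33.\qquad\square$$

**Lemma 3.6.** *If $X=U$, $m\ge1$ and $\alpha>\beta_m$, then the hypothesis of Lemma 3.3 holds with $Q$ depending only on $\alpha$ and $m$.*

*Proof.* Put $a=\beta_m$ and $\sigma=1-a=2a^{m+1}$. Choose $\Lambda>1$ and $P\ge2$ with

$$\Lambda a(12P+34)^{1/P}<\alpha. \tag{3.10}$$

It suffices to work in $Z_{n,P}^m$, since $U$ has a projection of norm one onto this space.

For $1\le j\le m$, put $r_j=a^j$, $q_j=\min\{\sigma,r_j\}$ and $p_j=r_j-q_j$. Then

$$a(p_j+2q_j)\ge\max\{r_j,\sigma\}. \tag{3.11}$$

If $r_j\ge\sigma$, this follows from $r_j\le a$. If $r_j<\sigma$, it follows from $2ar_j\ge2a^{m+1}$.

Let $z_i^j$ and $G^j$ be given by Lemma 3.5 for $p_j,q_j$. For $w\in\{1,\dots,n\}^m$, put $f_w=(z^1_{w_1},\dots,z^m_{w_m})$. For $x=(x^1,\dots,x^m)$, define

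$$t_w(x)=\max\Big\{\max_j\min\{\Lambda a\|x^j-z^j_{w_j}\|,r_j\},\ \max_{v\ne w}(\sigma-a\|x-f_v\|)\Big\}.$$

This function is $\Lambda a$-Lipschitz. Since $\|z_i^j-z_l^j\|\ge p_j+2q_j$ for $i\ne l$, inequality (3.11) gives

$$t_w(f_w)=0,\qquad t_w(f_v)\ge\sigma\ \text{ if }v\ne w,\qquad t_w(f_v)\ge r_j\ \text{ if }v_j\ne w_j. \tag{3.12}$$

Write $t=t_w(x)$ and let $\vee$ denote the coordinatewise maximum. Define the $j$th component of $\phi_w$ by

$$\phi_w^j(x)=\Big(G^j(x^j)\vee\big(\min\{p_j,(r_j-t)_+\}e_{w_j}\big),\ (q_j-t)_+e_{w_j}\Big).$$

By (3.9) and (3.12), $\phi_w(f_w)=f_w$, and $\phi_w^j(f_v)=(p_je_{v_j},0)$ for all $j$ whenever $v\ne w$. So the family takes two values at each $f_v$.

We next check the Lipschitz constant. Where $t\ge q_j$, the second entry of $\phi_w^j$ vanishes, and the Lipschitz constant of the first is at most the left side of (3.10). Where $t<q_j$, we have $\|x^j-z^j_{w_j}\|\le q_j/a$. By (3.9), the first entry is then the constant $p_je_{w_j}$, and the second is $\Lambda a$-Lipschitz. Since $\phi_w^j$ is continuous, it follows that $\operatorname{Lip}(\phi_w)<\alpha$.

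Finally, fix $x$ and call $i$ *near at level $j$* if $\|x^j-z_i^j\|<r_j/\Lambda$. Writing $x^j=(\xi,\zeta)$, this implies

$$\|x^j\|\le2r_j,\qquad|\xi_i|+|\zeta_i|>(1-1/\Lambda)r_j.$$

The $\ell_P$-norm of $(|\xi_i|+|\zeta_i|)_i$ is at most $\|x^j\|$. Hence at most $Q_0=\lceil(2\Lambda/(\Lambda-1))^P\rceil$ indices are near at each level.

For a word $w$, let $l<m$ be the first level at which $w_l$ is not near, and put $l=m$ if there is none. We claim that $\phi_w(x)$ depends only on $w_1,\dots,w_l$.

We may assume that $l<m$. The term with $j=l$ in $t_w(x)$ is at least $r_{l+1}$, while the terms with $j>l$ are at most $r_{l+1}$. If $v$ has the same first $l$ letters as $w$, then

$$\sigma-a\|x-f_v\|\le(2a-1/\Lambda)r_{l+1}\le r_{l+1},$$

because $\sigma\le2ar_{l+1}$ and $\Lambda a<1$. So these terms, and those with $j>l$, can be omitted from the maximum. Thus $t_w(x)$ depends only on the first $l$ letters. Moreover, $\phi_w^j(x)=(G^j(x^j),0)$ for $j>l$. This proves the claim.

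The number of values at $x$ is therefore at most $\sum_{l=1}^mQ_0^{l-1}n\le mQ_0^{m-1}n$. □

We now realize these systems at every iteration of the algorithm.

**Theorem 3.2.** *Let $\kappa,\lambda>0$, $\alpha=\kappa\lambda<1$, $m\ge1$ and $\eta>1$. Suppose that*

(a) *$X=U$ and $\alpha>\beta_m$, or*

(b) *$X$ is an infinite-dimensional Hilbert space and $\alpha>\alpha_m$.*

*There is $c>0$, depending only on $\alpha$ and $m$, such that for every $N$ some $T:X\rightrightarrows X$ has the following properties.*

(i) *$T$ has closed graph and is metrically regular with constant $\kappa$ on all of $X\times X$. Moreover, $\#T^{-1}(y)\le N$ for all $y$, $T^{-1}(0)=\{0\}$, and $\operatorname{dist}(0,T(x))=O(\|x\|)$.*

(ii) *For $g_k(d)=\lambda d$ and $y=0$, a step exists at every $x$. Every step $d$ is admissible and satisfies $\|x+d\|\le\|x\|/2$.*

(iii) *For these $g_k$ and $y$, there is a set $W\subset X\setminus\{0\}$ accumulating at $0$ such that each $x\in W$ has at least $c^N(N!)^m$ admissible steps $d$ with $x+d\in W$.*

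*Proof.* By Lemmas 3.3, 3.4 and 3.6, there is an $(N,\alpha)$-system $(\psi_i)$ of size at least $c^N(N!)^m$. After cutting off, choose $R$ so that $\|\psi_i\|\le R$ everywhere and $\psi_i(u)=0$ for $\|u\|\ge R$. Let $z_i$ be the fixed points and $\alpha'<\alpha$ a common Lipschitz constant. Choose $q\in(0,1/4]$ with $(q+\alpha')/(1-q)\le\alpha$.

Fix a unit vector $e$ and a small $\tau>0$. Starting from $W_0=\{e\}$, define

$$W_{j+1}=\bigcup_i(qW_j+\varepsilon_jz_i).$$

Here $\varepsilon_j>0$ is chosen so that $\varepsilon_jR\le\tau(q/2)^{j+1}$ and the balls $B_x=\mathbb B_{\varepsilon_jR}((1-q)x)$, $x\in W_j$, are disjoint. Then

$$W_j\subset q^j\mathbb B_\tau(e),\qquad B_x\subset q^j\mathbb B_{2\tau}((1-q)e)\quad(x\in W_j).$$

For small $\tau$, the balls from all levels are disjoint and avoid $0$. Put $W=\bigcup_jW_j$, and define

$$h_i(u)=\varepsilon_j\psi_i\Big(\frac{(1-q)x-u}{\varepsilon_j}\Big)\quad\text{for }u\in B_x,\ x\in W_j,$$

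with $h_i=0$ elsewhere. Each $h_i$ is $\alpha'$-Lipschitz, and $\|h_i(u)\|\le\theta\|u\|$ with $\theta=\tau/(1-q-2\tau)$. We take $\tau$ so small that $\theta<q$ and $(1+\theta)/(1-\theta)\le\eta$.

Define $T$ by

$$T^{-1}(\lambda u)=\Big\{\frac{qu+h_i(u)}{1-q}\Big\}_i,\qquad u\in X.$$

Thus $T^{-1}$ is a finite union of $\kappa$-Lipschitz functions that vanish at $0$ and take at most $N$ values at each point. This proves (i), apart from its last assertion.

For that assertion, consider $u\mapsto((1-q)x-h_i(u))/q$ on the finite-dimensional span of $x$ and the range of $h_i$. It maps the ball of radius $\|x\|/(q-\theta)$ into itself. Brouwer's theorem gives a fixed point, so $\operatorname{dist}(0,T(x))\le\lambda\|x\|/(q-\theta)$.

A vector $d$ is a step at $x$ exactly when, for some $i$,

$$x+d=qx+h_i(-d). \tag{3.13}$$

The contraction principle gives a solution for each $i$. Every solution satisfies

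$$\frac{(1-q)\|x\|}{1+\theta}\le\|d\|\le\frac{(1-q)\|x\|}{1-\theta}.$$

So all steps are admissible, and $\|x+d\|\le(q+\theta)\|x\|\le\|x\|/2$. This proves (ii).

For $x\in W_j$, the points $x+d=qx+\varepsilon_jz_i$ solve (3.13). They are distinct and belong to $W_{j+1}$, which proves (iii). □

The lemmas also give the corresponding statement for fixed points.

**Corollary 3.1.** *Let $m\ge0$ and let $H$ be an infinite-dimensional Hilbert space. For fixed $\alpha$ and $N\to\infty$,*

$$\log M_H(N,\alpha)=mN\log N+O(N)\quad\text{if }\alpha_m<\alpha<\alpha_{m+1},$$

$$\log\sup_XM_X(N,\alpha)=mN\log N+O(N)\quad\text{if }\beta_m<\alpha<\beta_{m+1},$$

*where the supremum is over all real Banach spaces.*

*Proof.* The upper bounds are Lemma 3.2. The lower bounds are trivial for $m=0$, and follow from Lemmas 3.3, 3.4 and 3.6 for $m\ge1$. Now use $\log N!=N\log N+O(N)$. □

## 4 Numerical Illustration

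The following example shows the merging of branches in a simple case.

**Example 4.1.** *Let $X=Y=\mathbb R$, $g_k(d)=d$ and $\eta=1.5$, and define $T$ by*

$$T^{-1}(y)=\{24\pm(-y)_+/7,\ -24\pm y_+/7\}.$$

*Then (1.1) has at most three solutions for each $y$, but there are four admissible steps at $x=y=0$.*

Here $\kappa\lambda=1/7$. For each $y$, at least one of the two pairs of branches coincides. The steps solve $d\in T^{-1}(-d)$, which gives $d\in\{\pm21,\pm28\}$. All four are admissible, since $28\le1.5\cdot21$.

Table 1 lists the first roots of (1.2).

**Table 1. Values of $\kappa\lambda$ at which the exponent of $N!$ rises to $m$**

| $m$ | Hilbert space, $\alpha_m$ | All Banach spaces, $\beta_m$ |
|---|---|---|
| 1 | 0.7071 | 0.5000 |
| 2 | 0.7549 | 0.5898 |
| 3 | 0.7862 | 0.6478 |
| 4 | 0.8087 | 0.6891 |
| 5 | 0.8260 | 0.7204 |

For instance, $\alpha_3<0.8<\alpha_4$ and $\beta_9<0.8<\beta_{10}$. At $\kappa\lambda=0.8$, the worst-case number of admissible steps is therefore $(N!)^3e^{O(N)}$ in infinite-dimensional Hilbert space and $(N!)^9e^{O(N)}$ over all Banach spaces.

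## 5 Concluding Remarks

For metrically regular mappings of finite multiplicity, the set of admissible steps of the GG-PPA is nonempty and finite throughout the range $\kappa\lambda<1$, uniformly near the reference point. This range cannot be enlarged. For $T(x)=-\lambda x$ and $g_k(d)=\lambda d$, we have $\kappa\lambda=1$, and there is no step unless $x$ already solves (1.1).

Theorem 3.2 shows that, away from the thresholds (1.2), the bounds of Theorem 3.1 can be improved by at most a factor exponential in $N$. Since systems have finite-dimensional ranges, the examples can also be built in finite-dimensional subspaces of $X$, of dimension depending on $N$.

These results count steps. They do not assert convergence of the algorithm for every mapping with $\kappa\lambda<1$. At $\kappa\lambda=\alpha_m$ in Hilbert space, and at $\kappa\lambda=\beta_m$ over all Banach spaces, they place the exponent only between $m-1$ and $m$.
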